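# Solution of Closed-Loop Min–Max MPC With Polynomial Memory, and the Optimal Trade-Off Between Memory and Oracle Calls

Claude

*Autonomous unpublished manuscript*

***Abstract*—The scenario tree of a closed-loop min–max model predictive control (MPC) problem with horizon $N$ and $q$ uncertainty vertices has $m=q^N$ leaves. We show that the problem can be solved in time almost linear in $m$ without storing the tree. Consider polytopic systems with bounded controls and convex costs and constraints, and let $P$ bound the dimensions, $q$, $N$, the size of the data and $\log(1/\varepsilon)$. For every $\delta\in(0,1]$, a deterministic method finds the first control of a solution that is feasible and optimal up to $\varepsilon$, in time $m^{1+\delta}P^{O(1/\delta)}$ and with $P^{O(1/\delta)}$ bits of memory. This includes quadratic costs with linear constraints. When the constraints are given by a first-order oracle, the trade-off is optimal up to the constants in the exponents. If $P$ exceeds a fixed power of $qN$ and $S$ exceeds a fixed power of $P$, the best randomized method with $S$ bits needs $m^{1+\Theta(\log P/\log S)}$ oracle calls, up to factors polynomial in $P$. In this model, an effort linear in the size of the tree therefore requires memory exponential in the horizon.**

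***Index Terms*—Convex programming, cutting planes, memory complexity, model predictive control (MPC), robustness, scenario trees.**

## I. Introduction

A model predictive controller solves an optimal control problem at every sampling instant and applies only the first control of the solution. If the plant is uncertain, this problem may be posed against the worst case, an idea that goes back to Witsenhausen [1]. In the closed-loop formulation of Lee and Yu [2], later controls may react to earlier disturbances. Scokaert and Mayne [3] and Kerrigan and Maciejowski [4] express this formulation on a scenario tree. Diehl [5] showed that the tree is exact for all polytopic systems with convex costs and constraints, and that quadratic costs lead to a quadratically constrained quadratic program (QCQP).

The aim of [5] was an online solution with effort linear in the size of the tree, by interior-point iterations based on Steinbach's recursion [6]. The classical worst-case bound on the number of such iterations grows with the square root of the tree size. Nearly linear total time was later proved by Dong, Lee and Ye [7] for linear programs of small treewidth, and the Riccati recursion has recently been parallelized [8]. All these methods store variables for every node. With $q$ vertices and horizon $N$, they need memory of order at least $m=q^N$, although both the problem description and the desired control are short.

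Decomposition offers another route; see [9] for stochastic programs and [10] for an approximation method for min–max MPC. Memory can be saved by recomputing the cost-to-go whenever it is needed. This is the idea of the recursive cutting plane method of Blanchard, Zhang and Jaillet [11] and, for multistage stochastic programs at low accuracy, of [12]. Let $P$ measure the size of the problem description and the number of required digits. One cutting plane method per stage uses memory polynomial in $P$, but loses a polynomial factor at each stage. The resulting bound $mP^{O(N)}$ is not even polynomial in $m$.

In this note, we determine the price of saving memory. With $S$ bits, and with the costs and constraints given by first-order oracles, the necessary and sufficient number of oracle calls is

$$m^{\,1+\Theta(\log P/\log S)} \tag{1}$$

up to factors polynomial in $P$. This holds for bounded controls, $P\ge(qN)^C$ and $S\ge P^C$, where $C$ is an absolute constant (Theorem 7.3). The upper bound is attained by a deterministic method with explicit bounds on its bit operations. In particular, the QCQP of [5] with bounded controls can be solved to high accuracy with polynomial memory in time $m^{1+\delta}$ times a polynomial, for any fixed $\delta>0$ (Corollary 5.2). The lower bound concerns the oracle model only. We are not aware of an earlier proof of either bound.

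The method treats many stages at once by a master problem that consults each subtree only a few times on average. That such an amortization is possible for decomposable convex problems was discovered by Dong, Jiang, Lee, Padmanabhan and Ye [13]; see also [14]. Their method combines inner and outer approximations and is implemented by sampling. For the recursion we need a deterministic version that accepts inexact cuts and produces one itself. We derive it from the inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [15], with a dyadic counting argument similar to the analysis of lazy updates in [7].

The memory model is that of Woodworth and Srebro [16]. The lower bounds in [17]–[19] concern a single unstructured convex function or set. In our setting the memory may be any power of the dimension of a stage, and the difficulty comes from the tree. We use the reduction from memory-bounded computation to pebbling that was developed in cryptography [20], [21], and a counting argument in the tradition of [22].

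## II. Robust MPC With Convex Costs and Limited Memory

We consider systems $x_{k+1}=f_k(x_k,u_k)$ with $x_k\in\mathbb R^{n_x}$, where each $f_k$ is an unknown convex combination of

$$f^\nu(x,u)=A_\nu x+B_\nu u+c_\nu,\qquad \nu=1,\dots,q.$$

The controls lie in a bounded box, which we scale to $\mathsf U=[0,1]^{n_u}$. The stage and terminal costs are $L(x,u)$ and $V_N(x)$, and the constraints are $g(x,u)\le0$ and $g_N(x)\le0$. These four functions are finite and convex. We assume $q,N\ge2$ and write $m=q^N$.

The scenario tree is the complete $q$-ary tree of depth $N$ with root $0$. Node $j$ has parent $p(j)$, children $C(j)$ and vertex index $\nu(j)$. A *tree solution* assigns a control $u_j\in\mathsf U$ to each inner node. Its states follow from the given $x_0$ by

$$x_j=f^{\nu(j)}(x_{p(j)},u_{p(j)}),$$

and its cost is the largest total cost along a path from the root to a leaf. Let $V^*$ be the least cost of a tree solution that satisfies all constraints, with $V^*=\infty$ if there is none. By [5, Theorem 4.2], $V^*$ is also the optimal worst-case cost over all feedback policies, against the whole polytope.

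A tree solution is *$\varepsilon$-optimal* if $g\le\varepsilon$ at all inner nodes, $g_N\le\varepsilon$ at all leaves, and its cost is at most $V^*+\varepsilon$. To *solve* the problem means to return the control $u_0$ of an $\varepsilon$-optimal tree solution, or to report correctly that $V^*=\infty$. We take $\varepsilon\le 1/2$ to be a power of two.

An instance has *size at most $P$* if the following two conditions hold.

- The numbers $n_x$, $n_u$, $q$, $N$, $\log_2(1/\varepsilon)$ and the bit length of every entry of $x_0,A_\nu,B_\nu,c_\nu$ are at most $P$.
- Each of the four functions is bounded in absolute value by $(2+\|y\|)^P$ at every point $y$.

An *oracle call* returns the value and a subgradient of one of the four functions at a chosen point. For the QCQP of [5], $g$ and $g_N$ are maxima of listed affine functions, and a call takes time polynomial in the input length.

For the upper bound we count all bit operations and all working memory. Any subgradient may be returned, and only $P^{O(1)}$ digits of it are read.

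For the lower bound we allow much more. An *$S$-bit method* keeps $S$ bits between calls. Its next query, or its final output, is an arbitrary function of these bits, the number of calls so far, the data $x_0,A_\nu,B_\nu,c_\nu$ and a random seed that is stored for free. The new memory content may depend on the same quantities and on the exact answer. Let $Q(q,N,P,S)$ be the least number of calls with which such a method solves every instance of size at most $P$ with probability at least $1/2$.

## III. Recursive Formulation of the Problem

We first replace the constrained problem by a recursion of finite convex functions. There is a power of two $R=2^{P^{O(1)}}$ that bounds the sum of the absolute costs along every path of every tree solution. We append a cost budget to the state, $\xi=(x,v)$, and the next budget to the control, $a=(u,w)\in\mathsf A=\mathsf U\times[-R,R]$. Put

$$\bar f^\nu(\xi,a)=(f^\nu(x,u),w),\qquad G(\xi,a)=\max\{g(x,u),\,L(x,u)+w-v\},$$

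and define

$$\begin{aligned}W_N(\xi)&=\max\{g_N(x),\,V_N(x)-v\},\\ W_i(\xi)&=\min_{a\in\mathsf A}\ \max\Big\{G(\xi,a),\ \max_\nu W_{i+1}(\bar f^\nu(\xi,a))\Big\}.\end{aligned}\tag{2}$$

Maxima and partial minimization preserve convexity, so each $W_i$ is finite and convex. It is the least violation that can be achieved simultaneously at all nodes of a subtree. We will use two facts.

- **(a)** If $v\ge V^*$, then $W_0(x_0,v)\le0$. Indeed, take an optimal tree solution and let $w_j$ be the largest cost incurred strictly below node $j$.
- **(b)** If controls $a_j$ started from $(x_0,v)$ keep $G$ and $W_N$ at most $\sigma$ on the whole tree, then the constraints are violated by at most $\sigma$ and the cost is at most $v+(N+1)\sigma$. This follows by summing along a path.

Now unroll $k$ stages of (2), and collect the controls of these stages in a vector $z$ that ranges over a box $Z$. We obtain a *master problem*

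$$W(\xi)=\min_{z\in Z}\ \max_{j=1,\dots,J}\ \phi_j(T_j(\xi,z)) \tag{3}$$

with $W=W_i$ and $J\le2q^k$. The affine map $T_j$ gives the arguments at node $j$ of a tree of depth $k$. We have $\phi_j=G$ at its inner nodes and $\phi_j=W_{i+k}$ at its leaves.

An *$\eta$-oracle* for a convex function $\phi$ on a box $Y$ takes a rational $y\in Y$ and returns a rational affine function $\ell$, called a *cut*, such that

$$\ell\le\phi\ \text{ on }Y,\qquad \ell(y)\ge\phi(y)-\eta .$$

Our next aim is to build an oracle for $W$ from a nearly linear number of calls to oracles for the $\phi_j$.

## IV. Solution of the Master Problem by Inscribed Ellipsoids

We begin with some geometry in dimension at most $d$. Let $\mathsf B$ be the unit ball, and let $\lambda*E$ be the dilation of an ellipsoid $E$ about its center. For full-dimensional ellipsoids define

$$\rho(E,E')=\min\{\ln\lambda:\ \lambda\ge1,\ E\subset\lambda*E',\ E'\subset\lambda*E\}.$$

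Let $\Delta$ be the difference of the centers, and let $\chi,\chi'$ be the support functions of the centered ellipsoids. Then $E\subset\lambda*E'$ means that

$$|w^T\Delta|+\chi(w)\le\lambda\chi'(w)\qquad\text{for all }w.$$

Chaining two such inequalities, and using $\lambda\ge1$, gives the triangle inequality for $\rho$. For $\lambda=e^{\rho}$ we also have $\chi\ge\chi'/\lambda$, and hence

$$\mu*E\subset\big(\lambda-(1-\mu)/\lambda\big)*E',\qquad 0\le\mu\le1. \tag{4}$$

Next we look for a large ellipsoid in $\operatorname{conv}(E\cup E')$. After an affine change of coordinates,

$$E=-b+(I-\Sigma)\mathsf B,\qquad E'=b+(I+\Sigma)\mathsf B,$$

where $\Sigma$ is diagonal and $s=\|\Sigma\|<1$. Normalize $\operatorname{vol}\mathsf B=1$. The mean of the two log-volumes is $\frac12\ln\det(I-\Sigma^2)\le-s^2/2$. Put $\theta=\min\{\rho,1\}$ and distinguish two cases.

If $s\ge\theta/(20d)$, we take $\mathsf B$, which lies in $(E+E')/2$. Its log-volume exceeds the mean by at least $\theta^2/(800d^2)$.

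If $s<\theta/(20d)$, then

$$\theta\le\rho\le\ln\frac{1+s+2\|b\|}{1-s}\le3s+2\|b\|,$$

so $\|b\|\ge\theta/3$. The convex hull contains $(1-s)\mathsf B+[-b,b]$, and therefore the ellipsoid $\big((1-s)I+bb^T/\|b\|\big)\mathsf B$. Its log-volume is at least

$$\ln(1+\|b\|)+d\ln(1-s)\ge\theta/4-\theta/10\ge\theta^2/(800d^2).$$

Together with (4) for $\mu=1/2$ and $\mu=0$, this proves the following lemma. We write $\kappa(\theta)=\theta^2/(800d^2)$.

*Lemma 4.1 (Distance and volume of ellipsoids):* The symmetric function $\rho$ satisfies the triangle inequality and has the following properties.

1. If $\rho(E,E')\le1/5$, then $\frac12*E\subset E'$.
2. If $\rho(E,E')\le1/(5d)$, then the center of $E'$ lies in $\frac1{2d}*E$.
3. The set $\operatorname{conv}(E\cup E')$ contains an ellipsoid, centered at the midpoint of the two centers, whose log-volume exceeds the mean log-volume of $E$ and $E'$ by at least $\kappa(\min\{\rho(E,E'),1\})$.

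We now treat (3) for $\xi$ in a box $\Xi$, under the following assumption.

*Assumption (M):* All boxes have nonempty interior, and all boxes and maps $T_j$ are rational. There are numbers $\eta\le1$ and $\Lambda\ge2$ and boxes $Y_j\subset\Lambda\mathsf B$ of dimension at most $d$ such that $T_j(\Xi\times Z)+\mathsf B\subset Y_j$. On $Y_j$, we have $|\phi_j|\le\Lambda$, and $\phi_j$ has an $\eta$-oracle whose cuts have slopes of norm at most $\Lambda$.

Fix $\xi$ and abbreviate $T_j(z)=T_j(\xi,z)$. The following procedure tests a level $\tau$. For each $j$ it keeps a list of cuts and a *certified set* $\mathsf C_j$, both initially empty. The list defines the polytope

$$\mathsf O_j=\{y\in Y_j:\ \ell(y)\le\tau+\eta\text{ for all listed }\ell\}.$$

Each round consists of four steps.

1. If no $z\in Z$ satisfies $\ell(T_j(z))\le\tau$ for all $j$ and all cuts listed for $j$, stop and return the lists.
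2. Choose $z\in Z$ and ellipsoids $E_j=T_j(z)+M_j\mathsf B\subset\mathsf O_j$ that maximize $\sum_j\ln\operatorname{vol}E_j$, up to the additive tolerance specified below.
3. For each $j$ in turn with $T_j(z)\notin\mathsf C_j$, call the oracle at the points $T_j(z)\pm\frac12M_je_i$, where the $e_i$ are the unit vectors. If the cut obtained at one of these points exceeds $\tau+\eta$ there, add it to the list and begin the next round. Otherwise *certify* $j$ by setting $\mathsf C_j=\frac1{2d}*E_j$.
4. If no cut was added, stop and return $z$.

The set $\frac1{2d}*E_j$ lies in the convex hull of the tested points, so $\phi_j\le\tau+2\eta$ on $\mathsf C_j$. A returned $z$ thus satisfies $\max_j\phi_j(T_j(z))\le\tau+2\eta$.

To count the calls, number the rounds that reach step 2 by $t=0,1,\dots$. Let $\Phi_t$ be the exact maximum in step 2 and $E_j^t$ the chosen ellipsoids. The sequence $\Phi_t$ is nonincreasing. By step 1, balls of radius $\eta/\Lambda$ are always admissible. The total decrease of $\Phi_t$ is therefore at most

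$$\Gamma=Jd\ln(\Lambda^2/\eta).$$

Put

$$\bar t=1+\Gamma/\kappa(1/5),\qquad D=\lceil\log_2\bar t\rceil,\qquad \theta_0=1/(10dD),$$

and use the tolerance $\kappa(\theta_0)/2$ in step 2.

Let $t<t'$. The choices made in both rounds are admissible in round $t$. So is the midpoint of the two vectors $z$, together with the ellipsoids from Lemma 4.1(3). Comparing its value with $\Phi_t$ gives

$$\sum_j\kappa\big(\min\{\rho(E_j^t,E_j^{t'}),1\}\big)\le\tfrac12(\Phi_t-\Phi_{t'})+\tfrac12\kappa(\theta_0).$$

For $\theta_0\le\theta\le1$ it follows that

$$\#\{j:\ \rho(E_j^t,E_j^{t'})>\theta\}\le(\Phi_t-\Phi_{t'})/\kappa(\theta). \tag{5}$$

Indeed, if the count is at least one, the tolerance is at most half of the left-hand side of the preceding inequality.

A cut added in round $t$ removes a point of $\frac12*E_j^t$ from $\mathsf O_j$. By Lemma 4.1(1), $\rho(E_j^t,E_j^{t+1})>1/5$. Hence (5) gives $\Phi_t-\Phi_{t+1}\ge\kappa(1/5)$, and at most $\bar t$ rounds reach step 2.

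It remains to count the certifications. Suppose that two consecutive certifications of $j$ occur in rounds $t<t'$. By Lemma 4.1(2),

$$\rho(E_j^t,E_j^{t'})>1/(5d)=2D\theta_0.$$

The interval $[t,t']$ is a concatenation of at most $2D$ dyadic intervals $[i2^p,(i+1)2^p]$ with $0\le p<D$. Across one of them, $E_j$ moves by more than $\theta_0$. Charge the later certification to the pair formed by $j$ and this interval. No pair is charged twice. For each $p$, the bounds (5) telescope, so at most $\Gamma/\kappa(\theta_0)$ pairs are charged. The test therefore makes at most

$$2d\big(\bar t+J+D\Gamma/\kappa(\theta_0)\big)=J\,\big(d\log(J\Lambda/\eta)\big)^{O(1)} \tag{6}$$

oracle calls.

The remaining work is polynomial. Step 1 is a linear program. In step 2 we may take $M_j$ symmetric and positive definite. We then maximize the concave function $\sum_j\ln\det M_j$ subject to $w^TT_j(z)+\|M_jw\|\le c$ for each inequality $w^Ty\le c$ of $\mathsf O_j$. At an optimum all eigenvalues lie between $(\eta/\Lambda^2)^{Jd}$ and $\Lambda$, so a quarter of this lower bound may be imposed as a constraint. The point from step 1, moved slightly into the interior of $Z$ and combined with $M_j=\frac{\eta}{2\Lambda}I$, is the center of a feasible ball whose radius has polynomial bit length. The ellipsoid method [23] thus finds a rational feasible point within the tolerance in polynomial time. These programs depend only on the data, $\tau$ and the cuts, so bit lengths do not accumulate over the rounds.

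Finally we bisect on $\tau$, starting each test afresh. The test returns a vector $z$ for $\tau=\Lambda$ and returns lists for $\tau=-\Lambda-3$. After $O(\log(\Lambda/\eta))$ tests we have lists for a level $\tau_-$ and a vector $z$ for a level $\tau_+\le\tau_-+\eta$. By linear programming duality, we can compute convex weights $\pi_{j\ell}$ on the listed cuts such that

$$\ell^*(\xi')=\min_{z'\in Z}\sum_{j,\ell}\pi_{j\ell}\,\ell(T_j(\xi',z'))$$

satisfies $\ell^*(\xi)>\tau_-$. The sum is jointly affine in $(\xi',z')$, so $\ell^*$ is affine. It is at most $W$ on $\Xi$, and

$$W(\xi)\le\max_j\phi_j(T_j(\xi,z))\le\ell^*(\xi)+3\eta. \tag{7}$$

We have obtained the following result.

*Lemma 4.2 (Oracle for the master problem):* Under (M), $W$ has a deterministic $3\eta$-oracle on $\Xi$ that also returns a vector $z$ satisfying (7). It makes $J(d\log(J\Lambda/\eta))^{O(1)}$ calls to the oracles of the $\phi_j$. Its other work and its memory are polynomial in $J$, $d$, $\log(\Lambda/\eta)$ and the bit lengths of the data and the cuts. The slope of its cut is a convex combination of the slopes of the functions $\xi\mapsto\ell(T_j(\xi,z))$.

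## V. Solution of the Scenario Tree Problem With Limited Memory

We divide the horizon into $h=\lceil N/k\rceil$ groups of at most $k$ stages and apply Lemma 4.2 recursively. A master passes one cut to its caller and then releases all its memory.

We first verify (M). Choose $\beta=2^{P^{O(1)}}$ so large that the cubes $\Xi_i=[-\beta^{i+1},\beta^{i+1}]^{n_x+1}$ satisfy

$$(x_0,v)\in\Xi_0\ \text{ for }|v|\le R+1,\qquad \bar f^\nu(\Xi_i\times\mathsf A)+\mathsf B\subset\Xi_{i+1}.$$

We use $W_i$ on $\Xi_i$, and $G$ on a centered cube containing $(\Xi_N\times\mathsf A)+\mathsf B$. The growth bound and convexity show that the values and subgradients of $G$ and $W_N$ on these cubes are at most $2^{P^{O(1)}}$. The same bound on values holds for every $W_i$. A master of $k'$ stages increases slopes by at most the factor $\max\{1,\max_\nu\|A_\nu\|\}^{k'}$. Hence one number $\Lambda=2^{P^{O(1)}}$ serves for all masters.

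Bit lengths must not grow from one group to the next, and two roundings ensure this.

- *Cuts.* Round the slope toward zero and lower the constant suitably. This gives a cut with $O(d\log(d\Lambda/\eta))$ bits, at the price of an additional error $\eta$.
- *Queries.* Round $y$ toward zero to a point $y'$ with $\|y-y'\|\le\eta/(2\Lambda)$. The existence of an $\eta$-accurate cut at $y$ implies $\phi(y')\ge\phi(y)-3\eta/2$. An $\eta$-accurate cut at $y'$ is therefore $3\eta$-accurate at $y$.

With both roundings, the error grows by at most the factor $2\cdot3\cdot3=18$ per group. To reach the accuracy $\sigma=\varepsilon/(2N+2)$ at the root, all accuracies may be taken at least $\sigma18^{-N}$. Every query and every cut passed between masters then has $P^{O(1)}$ bits. The query at the root is already short and is not rounded.

To solve the MPC problem, call a budget $v$ *accepted* if the root master returns $\ell^*(x_0,v)\le0$. By (a), a rejected budget is less than $V^*$. If $R$ is rejected, then $V^*=\infty$. Otherwise, bisection between $-R-1<V^*$ and $R$ finds an accepted $v\le V^*+\varepsilon/2$. By (7) and (2), the returned $z$ extends to the whole tree with violation at most $\sigma$. By (b), this extension is $\varepsilon$-optimal, and we output its first control.

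Let $K=q^k$. A master of $k'$ stages makes at most $q^{k'}P^{O(1)}$ calls. Multiplying over the groups, we find an absolute constant $c_1\ge1$ such that the total number of masters and oracle calls is at most $mP^{c_1h}$. At most $h$ masters are active at any time. After enlarging $c_1$, both the total memory and the work of one master are at most $(KP)^{c_1}$.

Given $S\ge P^{4c_1}$, choose the largest $k$ with $K\le S^{1/(2c_1)}$. Then $(KP)^{c_1}\le S$. Since $q\le P$, we also have $K\ge S^{1/(4c_1)}$, and so

$$h\le1+4c_1\log m/\log S .$$

This proves the first of our two main results.

*Theorem 5.1 (Min–max MPC with limited memory):* There is an absolute constant $C$ with the following property. For every $S\ge P^C$, a deterministic method solves all instances of size at most $P$ with $S$ bits of memory and at most

$$P^C\,m^{1+C\log P/\log S}$$

oracle calls. Its number of bit operations is at most $S$ times this bound.

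Taking $S=P^{\lceil C/\delta\rceil}$ gives the case of polynomial memory.

*Corollary 5.2 (Almost linear time and polynomial memory):* For every $\delta\in(0,1]$, instances of size at most $P$ can be solved with $m^{1+\delta}P^{O(1/\delta)}$ oracle calls and bit operations and with $P^{O(1/\delta)}$ bits of memory. For explicitly given convex quadratic costs and linear constraints with bounded controls, these are bounds on the total time and memory, provided that $P$ also bounds the input length.

The proof does not use that the data are the same at all nodes. It is enough that they can be generated from the position of the node in time $P^{O(1)}$. It also covers expected costs: give each child its own budget $w_\nu$, and replace $w$ in $G$ by the probability-weighted mean of these budgets.

## VI. A Family of Hard Min–Max MPC Problems

For the lower bound we construct problems whose solution is the result of many alternating downward and upward sweeps through the tree. They have zero costs and polyhedral constraints.

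Fix an integer $M\ge qN$ and put $r=2NM+1$. For $i=1,\dots,r$, attach a *label* $\alpha_{j,i}$ to every inner node $j$ and a label $\beta_{j,i}$ to every node $j\ne0$. The set $\mathcal D$ of labels is a directed acyclic graph with predecessors

$$\begin{aligned}\operatorname{pred}(\alpha_{j,i})&=\{\alpha_{p(j),i}\}\cup\{\beta_{c,i-1}:c\in C(j)\},\\ \operatorname{pred}(\beta_{j,i})&=\{\alpha_{p(j),i}\}\cup\{\beta_{c,i}:c\in C(j)\},\end{aligned}\tag{8}$$

where undefined labels are omitted. For fixed $i$, a path first descends through labels $\alpha$ and then ascends through labels $\beta$. Every path therefore has at most $2Nr$ labels. Put

$$t_{\max}=mM^N,\qquad b=\lceil\log_2(16|\mathcal D|\,t_{\max}^2)\rceil .$$

Each label $\gamma$ has a *table* $H_\gamma$, which maps one $b$-bit string per predecessor to a $b$-bit string. The *values* of the labels are defined recursively by

$$X_\gamma=H_\gamma\big((X_{\gamma'})_{\gamma'\in\operatorname{pred}(\gamma)}\big).$$

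The control $u_j$ has $b$ coordinates for each $\alpha_{j,i}$ and for each $\beta_{c,i}$ with $c\in C(j)$. The state $x_j$ has $b$ coordinates for each $\alpha_{p(j),i}$ and each $\beta_{j,i}$, and an *address* of $N$ blocks of $q$ coordinates. The map $f^\nu$ shifts the address by one block and writes the $\nu$th unit vector into the first block. It also copies the $\alpha$-part and the $\nu$th $\beta$-part of the control into the state.

These maps are affine with entries in $\{0,1\}$. With $x_0=0$, different nodes have different binary addresses. Write $y_j=(x_j,u_j)$ at inner nodes and $y_j=x_j$ at leaves. Then $y_j$ has coordinates for all labels attached to $j$ and for all their predecessors.

For real $t$, put $\mu(t,0)=t$ and $\mu(t,1)=1-t$. Let $\gamma$ be attached to $j$, let $s$ be an argument of $H_\gamma$, and let $\bar s$ consist of the address of $j$ followed by $s$. For $e=1,\dots,b$, define the affine function

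$$\psi_{\gamma,s,e}(y)=\mu\big(y_{\gamma,e},H_\gamma(s)_e\big)-4\sum_l\mu(y_l,\bar s_l), \tag{9}$$

where $l$ runs over the address coordinates and the coordinates of the predecessors of $\gamma$. Let $n=n_x+n_u$, and let $\omega(y)$ be the distance of $y$ from the unit cube in the maximum norm. We define $g$ as the maximum of $5n\omega$ and all functions (9) with $\gamma$ attached to an inner node. We define $g_N$ in the same way from the leaves.

*The problem is feasible.* Give all coordinates their true values $X_\gamma$. If $\bar s$ agrees with the corresponding coordinates of $y_j$, then (9) vanishes. Otherwise it is at most $1-4$.

*An approximate solution reveals the values.* In any tree solution, the addresses are exact, all coordinates lie in $[0,1]$, and the two copies of a label agree. Suppose that the violation is at most $\varepsilon$, and let $\Delta_\gamma$ be the largest deviation of a coordinate of $\gamma$ from its true value. Using (9) with the true argument gives

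$$\Delta_\gamma\le\varepsilon+4n\max_{\gamma'\in\operatorname{pred}(\gamma)}\Delta_{\gamma'},$$

where an empty maximum is zero. Thus $\Delta_\gamma\le(5n)^{2Nr}\varepsilon$. We take for $\varepsilon$ the largest power of two that makes this at most $1/4$.

*Oracle answers are local.* Let $y$ be any real point, and let $\hat y$ be a nearest binary vector, with ties rounded down. Always $-\omega(y)\le\mu(y_l,\cdot)\le1+\omega(y)$. If $\bar s$ disagrees with $\hat y$, one term of the sum in (9) is at least $1/2$, so that

$$\psi_{\gamma,s,e}(y)\le-1+(4n+1)\omega(y)<5n\omega(y).$$

Such a function is inactive at $y$. We let the oracle return the subgradient of least norm, which depends only on the active functions.

We say that a call is *addressed to $j$* if $\hat y$ carries the address of $j$ and the called function is the constraint function of that node. For each $\gamma$ attached to $j$, such a call *presents* the argument of $H_\gamma$ contained in $\hat y$.

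Finally, $r=O(M^2)$, $b=O(M^2)$, $n=O(M^5)$ and $\log(1/\varepsilon)=O(M^4)$. Both constraint functions lie between $0$ and $5n(1+\|y\|)$. We summarize these observations.

*Lemma 6.1 (Encoding of the sweeps):* There is an absolute constant $c_2\ge1$ such that, for every choice of tables, the above instance is feasible and has size at most $M^{c_2}$. Rounding the control $u_0$ of any $\varepsilon$-optimal tree solution gives the true values of its labels. The answer to an oracle call depends on the tables only through their entries at the presented arguments.

## VII. Optimality of the Trade-Off

We choose the tables at random. First draw independent uniform values $X_\gamma$ and independent uniform tables $\tilde H_\gamma$. Then let $H_\gamma$ equal $X_\gamma$ at the true argument and $\tilde H_\gamma$ elsewhere.

Consider an $S$-bit method that makes fewer than $t_{\max}$ calls. If it outputs a control $u_0$, append one call of $g$ at $(x_0,u_0)$. A call *computes* $\gamma$ if it presents the true argument of $H_\gamma$.

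A label $\gamma$ is *held at time $t$* if some call $t'>t$ computes a successor of $\gamma$, while no call strictly between $t$ and $t'$ computes $\gamma$. Let $\Pi_t$ be the set of these labels. Such a value is used without being obtained again, so we expect it to occupy memory. The following compression argument, adapted from [20], [21], confirms this.

Fix the seed, the tables $\tilde H_\gamma$, a time $t$ and an integer $p\ge1$. If $|\Pi_t|\ge p$, select $p$ held labels and record:

- the memory content after call $t$;
- the name of each selected label, and the first call after $t$ that computes one of its successors;
- the values of all labels that were not selected.

This record determines all values. To see this, restart the method after call $t$. At each call, first read from $\hat y$ the values of the selected labels for which this call was recorded. Then consider an argument presented for some label $\gamma$.

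If a predecessor of $\gamma$ is still unknown, the argument is not the true one, because the recorded call of that predecessor lies in the future. If all predecessors are known, we can check the argument. For a false argument, the table entry is given by $\tilde H_\gamma$. For the true argument, it is $X_\gamma$. This value is already known, since a selected label is not computed between $t$ and its recorded call. By Lemma 6.1, we can reproduce the oracle answer and continue until all selected values have been read.

There are at most $2^S(|\mathcal D|t_{\max})^p\,2^{b(|\mathcal D|-p)}$ records, and $2^{b|\mathcal D|}$ equally likely choices of the values. Therefore

$$\Pr(|\Pi_t|\ge p)\le2^S(16t_{\max})^{-p}.$$

For $t=0$ the factor $2^S$ is absent, because the initial memory does not depend on the tables. Take $p=1$ for $t=0$ and $p=S$ for $1\le t<t_{\max}$. The probabilities sum to at most $1/16+1/8$, which gives the next lemma.

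*Lemma 7.1 (Few labels are held):* With probability at least $13/16$, we have $\Pi_0=\emptyset$ and $|\Pi_t|<S$ for all $t$.

From now on we consider a run with these properties. The definition of $\Pi_t$, applied backward along a path, has the following consequence.

**(c)** Let $\gamma_0\to\dots\to\gamma_l$ be a path with $l\ge1$ and $\gamma_0,\dots,\gamma_{l-1}\notin\Pi_t$. If call $t'>t$ computes $\gamma_l$, then a call strictly between $t$ and $t'$ computes $\gamma_0$.

Let $k$ be the least integer with $K=q^k\ge2S$. Let $\mathcal D_j$ be the set of labels attached to the subtree rooted at $j$. Suppose that $j\ne0$ has height $\ell$, that $\Pi_t\cap\mathcal D_j=\emptyset$, and that call $t'>t$ computes $\beta_{j,i}$. We show by induction on $h=\lfloor\ell/k\rfloor$ that at least

$$q^\ell\,2^{-h}\binom{i+h-1}{h} \tag{10}$$

calls in $(t,t']$ are addressed to this subtree.

For every leaf $c$ of the subtree, either $c=j$ or a path in $\mathcal D_j$ leads from $\beta_{c,i}$ to $\beta_{j,i}$. By (c), every such leaf is addressed. This gives $q^\ell$ calls and settles $h=0$.

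Let $h\ge1$. For each $a=1,\dots,i$, a path in $\mathcal D_j$ leads from $\alpha_{j,a}$ to $\beta_{j,i}$. By (c), there is a first call $t_a>t$ that computes $\alpha_{j,a}$. Put $t_{i+1}=t'$.

Let $c$ be one of the $K$ descendants that lie $k$ stages below $j$. By (8), there is a path in $\mathcal D_j$ from $\alpha_{j,a}$ through $\beta_{c,a}$ to $\alpha_{j,a+1}$ if $a<i$, and to $\beta_{j,i}$ if $a=i$. Applying (c) to the second part of the path shows that $\beta_{c,a}$ is computed at some call in $(t,t_{a+1})$. Applying it to the first part shows that this call comes after $t_a$. In particular, $t_1<\dots<t_{i+1}$.

The $K$ sets $\mathcal D_c$ are disjoint, and $|\Pi_{t_a}|<S\le K/2$. At least $K/2$ of them are thus disjoint from $\Pi_{t_a}$. The induction hypothesis applies to each of these within $(t_a,t_{a+1})$. Different pairs $(c,a)$ contribute different calls, so the total is at least

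$$\frac K2\,q^{\ell-k}\,2^{-(h-1)}\sum_{a=1}^i\binom{a+h-2}{h-1},$$

which equals (10). The induction is complete.

Suppose now that the method solves every instance with probability at least $1/2$. Then some run is successful and has the properties in Lemma 7.1. By Lemma 6.1, its appended call computes $\alpha_{0,r}$. Since $\Pi_0=\emptyset$, the method itself has computed $\beta_{c,r-1}$ for each of the $q$ children $c$ of the root. Apply (10) with $t=0$ and $h=\lfloor(N-1)/k\rfloor$. The method has made at least

$$m\,2^{-h}\binom{r+h-2}{h}\ \ge\ m\,\frac{(r-1)^h}{2^h\,h!}\ \ge\ mM^h \tag{11}$$

calls. A method that makes $t_{\max}$ or more calls in some run satisfies this bound as well.

For $P\ge(qN)^{c_2}$, choose $M=\lfloor P^{1/c_2}\rfloor$. Then $M\ge qN$ and $M\ge P^{1/(2c_2)}$. For $S\ge P$ we have $K<2Sq\le S^3$, and hence

$$h\ge\frac Nk-1\ge\frac{\log m}{3\log S}-1 .$$

Substituting into (11) yields the second main result, with $c=1/(6c_2)$.

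*Theorem 7.2 (Lower bound):* There are absolute constants $c,C>0$ such that, for $q,N\ge2$ and $S\ge P\ge(qN)^C$,

$$Q(q,N,P,S)\ge P^{-1}m^{1+c\log P/\log S}.$$

The bound already holds for feasible instances with zero costs and polyhedral constraints given by an oracle.

Theorems 5.1 and 7.2 together establish (1).

*Theorem 7.3 (Optimal trade-off between memory and oracle calls):* There are absolute constants $c,C>0$ such that, for $q,N\ge2$, $P\ge(qN)^C$ and $S\ge P^C$,

$$P^{-1}\,m^{1+c\log P/\log S}\ \le\ Q(q,N,P,S)\ \le\ P^{C}\,m^{1+C\log P/\log S}.$$

In this range, a method that uses at most $mP^a$ calls, with $a\ge0$, needs $S\ge m^{c/(a+1)}$ bits.

## VIII. Conclusion

The exponential size of the scenario tree does not force exponential memory. For polytopic systems with bounded controls, including the QCQP of [5], polynomial memory suffices to solve closed-loop min–max MPC to high accuracy in time $m^{1+\delta}$ times a polynomial. In the oracle model and in the range of Theorem 7.3, memory $P^s$ gives the optimal exponent $1+\Theta(1/s)$. An effort linear in the number of nodes, as envisaged in [5], then requires memory equal to a fixed positive power of the tree size.

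Three questions remain open. The constants $c$ and $C$ do not match. The hard constraint sets are described by exponentially many inequalities, so the lower bound does not apply to an explicitly listed QCQP. Finally, the polynomial factors of our method are large, and a practical version would need a cheaper master problem with a bound like (6).
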